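# CONVERSES TO VALIANT'S THEOREM ON LEARNING DISJUNCTIONS OF CONJUNCTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Valiant showed that disjunctions over a set $M$ of monomials, propositional or relational, can be learned by listing $M$ and discarding the members that the examples refute. We ask whether a set too large to list can ever be learned. For $t$ predicates of bounded arity, we show that learnability from polynomially many statistical queries is equivalent to $M$ having polynomial size, in two settings. In the first, $M$ is any set of monomials with $O(\log t/\log\log t)$ literals. In the second, lengths are unrestricted, $M$ is closed under deleting literals, and no monomial repeats a predicate.

The first result comes from an embedding that applies to all learning algorithms. A polynomial time learner for any one superpolynomial set of such short monomials would learn functions of $m$ out of $n$ variables in time $n^{o(m)}$, nonuniformly and for infinitely many pairs $(n,m)$. For a single short unate monomial, the deciding quantity is the number of possible connected components. Finally, for long monomials with repeated predicates the equivalence fails: we give a polynomial time algorithm for a deletion-closed set with $t^{\Theta(\log t)}$ inequivalent members.

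## 1. Introduction

Anyone who builds a system for learning rules must first decide which conjunctions it may use. Valiant [17] gave a sufficient condition for the choice to be a good one. If the permitted monomials can be generated and evaluated in polynomial time, then their disjunctions can be learned under every distribution. He also asked how far the language can be enlarged with relations before learnability is lost.

Later work has answered this one language at a time. Haussler [9] proved hardness results for existential conjunctions, and ten Cate, Funk, Jung and Lutz [15] did so for restricted classes of conjunctive queries. Cohen [7] showed that clauses made of connected pieces of bounded size are learnable. For propositional DNF with terms of growing width, there are statistical query lower bounds [4] and cryptographic ones [8, 18]. These lower bounds rely on the language containing the particular family of monomials that the reduction needs. They leave open whether some carefully chosen large set, such as a random set or the words of a code, could be learned without being listed.

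We prove lower bounds in which the set is arbitrary and essentially only its size matters. Section 2 gives the definitions and two lemmas. Section 3 shows that every large set of short monomials contains, after a substitution, all the conjunctions of some width over a new set of variables, and that little of its size is lost in the process. Negations, repeated predicates and any pattern of shared variables are allowed. Thus Valiant's first example, DNF of bounded width, is present inside every such set, and his size condition is necessary for statistical query learning.

Section 4 considers a target that is a single monomial. For short unate monomials, we show that listing the connected pieces, as in Cohen's method, succeeds whenever any statistical query method does. Section 5 removes the bound on length for sets that are closed under deletion and have no repeated predicates. This includes every deletion-closed propositional set. Section 6 gives an algorithm showing that the restriction on repeated predicates cannot be dropped.

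The limits of these results should be stated at the outset. The unconditional lower bounds concern statistical queries. For unrestricted algorithms we give reductions from learning juntas, and we do not settle whether DNF is learnable in polynomial time. We also do not classify all sets of long monomials.

## 2. Monomial Sets and Statistical Queries

Fix a constant $a\ge1$, and let $p_1,\dots,p_t$ be predicates of arity at most $a$. Arity zero gives the propositional case. A *scene* is a nonempty finite set of objects with a complete truth table for each predicate.

A *monomial* is an existentially quantified conjunction of literals, such as
$$\exists x\,\exists y\,\exists z\;\; p_1(x,y)\,\bar p_2(y)\,p_1(y,z).$$
Different variables may denote the same object. We consider only satisfiable monomials, and identify those that differ by a renaming of variables.

A *monomial set* $M$ consists of a set of monomials for each $t$. The class of disjunctions of its members is $\mathrm{DNF}(M)$. A quantity is *small* if it is bounded by a polynomial in $t$, and *large* otherwise. A large quantity stays large when we divide it by a small one or take a fixed root. We write $\log$ for the logarithm to base two.

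We use the model of Kearns [10]. Scenes $v$ come from an unknown distribution and are labelled $F(v)=\pm1$ by the target. A *statistical query* is a function $\psi(v,y)$ with values in $[-1,1]$. It is answered by any number within a tolerance $\tau$ of $\mathbf E\,\psi(v,F(v))$.

**Definition.** A class is *SQ learnable* if an algorithm can do the following for every target with at most $s$ terms and every distribution on scenes with at most $N$ objects. With probability at least $2/3$ it finds a hypothesis of error at most $1/h$. The number of queries and $1/\tau$ are polynomial in $t,s,N,h$.

The definition does not restrict computation or the form of the hypothesis. This strengthens the lower bounds.

**Example 2.1.** Valiant's elimination algorithm takes the following form. For each member of $M$, ask for the probability that it holds and the label is negative, with $\tau=1/(2h|M|)$. Output the disjunction of the members whose answer is at most $\tau$. Every term of the target survives, and each survivor contributes at most $2\tau$ to the error. So $\mathrm{DNF}(M)$ is SQ learnable whenever $M$ is small. The running time is also polynomial if $M$ can be listed, and its members evaluated, in polynomial time.

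The following bound is due to Blum et al. [4]. The short argument follows Szörényi [14].

**Lemma 2.2.** *Suppose a class contains $d$ functions that are pairwise orthogonal under some distribution. Then learning it to error $1/4$ with $Q$ queries of tolerance $\tau$ requires $Q/\tau^2+4\ge 2d/3$.*

**Proof.** Write a query as $\psi_0(v)+y\psi_1(v)$, where $|\psi_1|\le1$. Answer $\mathbf E\psi_0$ whenever this is legal. By Bessel's inequality it is illegal for at most $1/\tau^2$ of the $d$ targets. Hence, once the algorithm's coins are fixed, all but $Q/\tau^2$ targets lead to the same hypothesis. By Bessel's inequality again, this hypothesis has correlation at least $1/2$ with at most four targets. Averaging over the coins gives the claim. ∎

Our orthogonal functions will always be distinct parities of uniformly random bits.

Call a nonempty set $\mathcal T\subseteq X_1\times\dots\times X_\ell$ a *tree with branching* $b_1,\dots,b_\ell$ if every prefix of length $j-1$ occurring in $\mathcal T$ has exactly $b_j$ extensions to length $j$. We use a weighted form of a standard pigeonhole argument.

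**Lemma 2.3.** *Let $\mathcal F\subseteq X_1\times\dots\times X_\ell$ be nonempty, with $|X_j|\le R$ for all $j$. Let $w$ be a positive function with $\sum_{b=1}^R1/w(b)\le1$. Then $\mathcal F$ contains a tree whose branching satisfies $\prod_j w(b_j)\ge|\mathcal F|$.*

**Proof.** Use induction on $\ell$, the case $\ell=0$ being trivial. Let $n_b$ count the prefixes of length $\ell-1$ that have at least $b$ extensions in $\mathcal F$. Since $\sum_b n_b=|\mathcal F|$, some $b$ has $n_b\ge|\mathcal F|/w(b)$. Apply the induction hypothesis to these $n_b$ prefixes. Then keep exactly $b$ extensions of each prefix in the resulting tree. ∎

## 3. Short Monomials

Sauer's lemma [13] finds a complete cube in a large set family by discarding coordinates. For a family of $t^e$ subsets of a $t$-element set, however, it guarantees a cube of only about $2^e$ points. We need one whose size is close to that of the family, and we obtain it by merging values.

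**Lemma 3.1.** *Let $\mathcal F\subseteq X_1\times\dots\times X_\ell$ be nonempty, where $t\ge4$, $\ell\le t$ and $|X_j|\le t$. Let $\Sigma$ be an alphabet with at least two letters, and put $\lambda=(\ell+2)\ln t$. Suppose that*
$$|\Sigma|^m\,\bigl(|\Sigma|\,\lambda\,(1+\ln t)\bigr)^\ell\le|\mathcal F|.$$
*Then there are integers $c_j\ge0$ with sum $m$, and maps $\varphi_j:X_j\to\Sigma^{c_j}$, such that every word in $\Sigma^m$ equals $\varphi_1(T_1)\cdots\varphi_\ell(T_\ell)$ for some $T\in\mathcal F$.*

**Proof.** Apply Lemma 2.3 with $w(b)=b(1+\ln t)$. Let $c_j$ be the greatest nonnegative integer with $\lambda|\Sigma|^{c_j}\le b_j$, or zero if there is none. In either case $b_j<\lambda|\Sigma|^{c_j+1}$. The hypothesis therefore gives $\sum_j c_j\ge m$.

Choose all values of all the $\varphi_j$ independently and uniformly. Consider a prefix of length $j-1$ in the tree, and a word of $\Sigma^{c_j}$. The probability that none of the $b_j$ next entries is mapped to that word is zero if $c_j=0$. Otherwise it is at most
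$$\exp(-b_j/|\Sigma|^{c_j})\le t^{-\ell-2}.$$
There are at most $\ell t^\ell\le t^{\ell+1}$ pairs of a prefix and a word. So some choice of the maps fails on none of them.

For this choice any word of length $\sum_jc_j$ can be spelled by descending the tree. Discard letter positions to make the total length exactly $m$. ∎

**Theorem 3.2.** *There is a constant $C$, depending only on the arity bound, with the following property. Let $M$ be any set of monomials with at most $k$ literals each. Let $t\ge4$, $n\ge2$ and $k,m\ge1$, and suppose that*
$$(2n)^m\,(nk\log t)^{Ck}\le |M|. \tag{1}$$
*Then there is a map $x\mapsto v(x)$ from $\{0,1\}^n$ to scenes with at most $ak$ objects, such that every conjunction of between one and $m$ literals in $x$ is equal to some member of $M$ evaluated on $v(x)$. The map has a description of size polynomial in $t,k,n$, from which it can be computed in polynomial time.*

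**Proof.** Replace the distinct predicates of a monomial by numbered *slots* $1,\dots,\ell$. Call the result its *template*. The template records the signs, the variables, and which literals share a predicate. There are at most $(2k)^{O(k)}$ templates. Keep the members of $M$ that have the most frequent one.

Next use colour coding [1]. Assign each predicate to a random slot, and keep a monomial if each of its predicates is assigned to the slot that it occupies. Some assignment keeps a fraction at least $k^{-k}$. Let $X_j$ be the set of predicates that occupy slot $j$ in some surviving monomial. The sets $X_j$ are disjoint, and the survivors correspond to a family
$$\mathcal F\subseteq X_1\times\dots\times X_\ell,\qquad |\mathcal F|\ge|M|/(2k)^{O(k)}.$$

The template is satisfiable, so it has a model $B$ with at most $ak$ objects. On these objects define two tables for each slot.

- The *on* table is the table of that slot in $B$.
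- The *off* table is identically false if the slot has an unnegated occurrence, and identically true otherwise.

If all slots are on, the template is true. If any slot is off, one of its literals cannot be satisfied, so the template is false.

Let $\Sigma$ be the set of $2n$ literals in $x_1,\dots,x_n$. For a suitable $C$, inequality (1) allows us to apply Lemma 3.1. Define $v(x)$ on the objects of $B$ as follows. A predicate $p\in X_j$ receives the on table of slot $j$ if $x$ satisfies all the literals in $\varphi_j(p)$, and the off table otherwise. All other predicates are false.

The monomial corresponding to $T\in\mathcal F$ is then true in $v(x)$ exactly when $x$ satisfies all the literals in $\varphi_1(T_1)\cdots\varphi_\ell(T_\ell)$. Every sequence of $m$ literals arises in this way. Shorter conjunctions are obtained by repeating a literal. The description of the map consists of $B$, the template, the sets $X_j$ and the maps $\varphi_j$. ∎

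The embedding sends each term to a single term. It is therefore a prediction-preserving reduction, in the sense of Pitt and Warmuth [12], from DNF of width $m$ to $\mathrm{DNF}(M)$. An *$m$-junta* is a function of $x$ that depends on at most $m$ of its bits. It has such a DNF with at most $2^m$ terms.

**Theorem 3.3.** *Let $M$ be any monomial set whose members have $O(\log t/\log\log t)$ literals.*

*(i) $\mathrm{DNF}(M)$ is SQ learnable if and only if $M$ is small.*

*(ii) Suppose $M$ is large and $\mathrm{DNF}(M)$ is learnable from random examples in polynomial time, with any efficiently evaluable hypotheses. Then there is a sequence of pairs $(n,m)$, with $m\to\infty$ and $m\le\sqrt n$, along which $m$-juntas on $n$ variables are learnable under every distribution in time $n^{o(m)}h^{O(1)}$. The algorithm uses advice of length $n^{o(m)}$, independent of the target and the distribution.*

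**Proof.** Example 2.1 deals with small $M$. If $M$ is large, there is an infinite sequence of values of $t$ on which $|M|\ge t^e$, where $e=e(t)\to\infty$. We may decrease $e$ so that $e\le\log\log t$. Put
$$n=\lceil\log^2t\rceil,\qquad m=\Bigl\lfloor\frac{e\log t}{2\log(2n)}\Bigr\rfloor. \tag{2}$$
Then $(2n)^m\le t^{e/2}$. The bound on the length $k$ gives $(nk\log t)^{Ck}=t^{O(1)}$. So (1) eventually holds. Moreover $m\le\log t\le\sqrt n$, and hence $2^m\le t$.

Every parity of $m$ bits of $x$ is therefore a disjunction of at most $t$ members of $M$, evaluated on $v(x)$. For uniform $x$ these functions are orthogonal. Their number is
$$\binom nm\ge n^{m/2}=t^{\Omega(e)}.$$
Lemma 2.2 proves (i).

For (ii), take the description of $v$ as the advice, and pass each example through $v$ before giving it to the learner. The time is polynomial in $t$ and $h$, and $t=n^{O(m/e)}=n^{o(m)}$. ∎

The conclusion of (ii) would be a major advance. The best junta algorithms known to us have exponent linear in $m$, even under the uniform distribution [16].

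**Example 3.4.** Let $k$ be fixed, as in Valiant's examples, and fix $\varepsilon>0$. Take $n=\lceil t^\delta\rceil$ for a sufficiently small constant $\delta$, and take the greatest $m$ allowed by (1). Then $m$ is bounded and $\binom nm=\Omega(|M|t^{-\varepsilon})$. Thus, for every $M$ of width $k$ with $|M|\ge t^{2\varepsilon}$, learning disjunctions of a constant number of its members requires
$$Q/\tau^2=\Omega(|M|\,t^{-\varepsilon}).$$
The cost of elimination is therefore within a fixed power of the best possible for each such set individually.

## 4. Single Monomials

A single conjunction may be learnable even when there are many candidates, as the propositional case shows. With relations, the quantity to count is different.

Join two literals of a monomial if they share a variable. The connected pieces are its *components*, and the monomial is the conjunction of its components. It is *irredundant* if no component is implied by the others. Any monomial can be made irredundant without changing its meaning. A monomial is *unate* if no predicate occurs in it both negated and unnegated. Write $M^\circ$ for the set of all components of members of $M$.

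**Theorem 4.1.** *Let $M$ be any set of irredundant unate monomials with $O(\log t/\log\log t)$ literals. Then the class of single members of $M$ is SQ learnable if and only if $M^\circ$ is small.*

**Proof.** If $M^\circ$ is small, use the dual of Example 2.1. Keep each component that fails on a positive example with estimated probability at most $\tau=1/(2h|M^\circ|)$, and output the conjunction of those kept.

Suppose $M^\circ$ is large. Ignore the at most $2t$ components that have no variables. For every other component, choose one member of $M$ containing it, and mark the component in that member. Fix a most frequent marked template and apply colour coding, as in Theorem 3.2. These steps lose only a small factor.

Write the template as $K\wedge K'$, where $K$ is the marked component. Number the slots so that those of $K$ are $1,\dots,\ell$. Distinct components fill these slots differently, so they give a large family $\mathcal F\subseteq X_1\times\dots\times X_\ell$. Each slot has a single sign. By complementing the tables of all predicates assigned to negated slots, we may assume that there are no negations.

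Choose $n,m$ as in (2), with $|\mathcal F|$ in place of $|M|$. Apply Lemma 3.1 with $\Sigma=\{1,\dots,n\}$. Each $p\in X_j$, for $j\le\ell$, now names a list $\varphi_j(p)$ of $c_j$ bit positions.

The *canonical scene* of a template without negations has the variables as its objects. Each slot holds on exactly the tuples on which it occurs. Given any $g:\{0,1\}^m\to\{0,1\}$ and any $x\in\{0,1\}^n$, form the disjoint union of the following parts.

1. One isolated object.
2. The canonical scene of $K'$, in which every predicate assigned to a slot receives the table of that slot.
3. For each $y\in g^{-1}(1)$, a copy of the objects of $K$. Split $y$ into blocks of lengths $c_1,\dots,c_\ell$. In this copy, $p\in X_j$ receives the canonical table of slot $j$ if the bits of $x$ at the positions $\varphi_j(p)$ equal the $j$th block of $y$. Otherwise $p$ is false throughout the copy.

The number of objects is polynomial in $t$, since $2^m\le t$.

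Consider a surviving monomial whose marked component spells $(i_1,\dots,i_m)$. Its part $K'$ is true because of part 2. Its part $K$ is connected and has no negations, so it must be satisfied within one part of the union. It cannot be satisfied in part 1. Nor can it be satisfied in part 2, since then composing assignments would show that $K'$ implies $K$ (cf. [6]).

In the copy for $y$, the component $K$ is satisfied exactly when all its predicates receive their canonical tables. This happens exactly when $y=(x_{i_1},\dots,x_{i_m})$. Hence the monomial computes
$$g(x_{i_1},\dots,x_{i_m}).$$
Every list $(i_1,\dots,i_m)$ occurs. Take $g$ to be parity and apply Lemma 2.2 as before. ∎

Letting the scene supply the disjunction is the idea behind the known connection between DNF and multiple-instance learning [2]. The point here is that every large collection of short unate components supports it. Since $g$ was arbitrary, the proof also gives a reduction for unrestricted algorithms, from juntas whose function is known but whose variables are not.

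## 5. Long Monomials

Some further condition is needed once the length is unrestricted.

**Example 5.1.** Let $M$ consist of the $2^t$ propositional monomials that mention every predicate. A disjunction of $s$ of them is true at no more than $s$ points. Those of appreciable probability can be found one bit at a time, by querying the positive mass of each prefix. So $\mathrm{DNF}(M)$ is SQ learnable.

Call $M$ *hereditary* if it is closed under deleting literals. The sets that Valiant proposes, defined by a bound on length or by a minimum frequency among the examples, are hereditary. Call a monomial *read-once* if no predicate occurs in it twice. All propositional monomials are read-once.

The proof of Theorem 3.2 loses a factor $(k\log t)^{O(k)}$, which is too much when $k$ is about $\log t$. We now have to lose only a constant factor per literal. In particular, we can no longer fix the pattern of shared variables by pigeonholing.

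**Theorem 5.2.** *Let $M$ be a hereditary set of read-once monomials, of any length. Then $\mathrm{DNF}(M)$ is SQ learnable if and only if $M$ is small.*

**Proof.** By Example 2.1 we need only consider large $M$.

*Step 1: reduction to logarithmic length.* Let $L$ be the greatest length of a member. If $L=O(\log t)$, put $k=L$. Otherwise put $k=\lceil\log t\rceil$. In the second case, whenever $L\ge k$, a longest member has $\binom Lk\ge(L/k)^k$ distinct submonomials of length $k$. So in both cases $k=O(\log t)$, and the number of members of length at most $k$ is large. From now on, factors $2^{O(k)}$ are small.

Choose a random sign for each predicate. A read-once monomial of length at most $k$ agrees with these signs with probability at least $2^{-k}$. By complementing tables, we may therefore assume that a large number of these members have no negations.

*Step 2: simulation of a propositional family.* We find $\ell\le k$, disjoint sets $X_1,\dots,X_\ell$ of small size, and a large family $\mathcal F\subseteq X_1\times\dots\times X_\ell$ with the following property.

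> (∗) Each assignment of bits to $X_1\cup\dots\cup X_\ell$ is represented by a scene of small size. For every $T\in\mathcal F$ and $J\subseteq\{1,\dots,\ell\}$, some member of $M$ computes on these scenes the conjunction of the bits of $T_j$, $j\in J$.

Among the members retained in Step 1, either the number of different predicate sets is large, or the greatest number of members sharing one predicate set is large.

In the first case, fix a most frequent size $\ell$ of predicate set and colour the predicates at random with $\ell$ colours. A given set receives all the colours with probability $\ell!/\ell^\ell\ge \exp(-\ell)$. For a suitable colouring, let the $X_j$ be the colour classes and let $\mathcal F$ consist of the sets that receive all the colours. In a scene with one object, each predicate is a single bit and each monomial is the conjunction of its predicates. Since $M$ is hereditary, (∗) follows.

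In the second case, fix a set $P$ of at most $k$ predicates shared by a large number of members. A *selection* chooses one argument position from each predicate of $P$ that has positive arity. There are at most $a^k$ selections. A monomial and a selection induce a partition of these predicates: two belong to the same block when their selected positions hold the same variable. Let $U$ be the greatest number of partitions that our monomials induce with any one selection.

We claim that $U$ is large. For each variable of a monomial, list the literals containing it and link consecutive ones. The links form a multigraph of degree at most $2a$. Greedy edge colouring divides them into at most $4a$ matchings. For each matching there is a selection that picks, at both ends of every link, a position holding the variable of that link.

These selections and their induced partitions, together with the equalities among positions inside each literal, determine the monomial. Hence the number of our monomials is at most
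$$a^{ak}(a^kU)^{4a}.$$
This proves the claim.

Fix a selection giving $U$ partitions. Use only scenes in which each predicate depends on its selected argument alone, and predicates of arity zero are true. A monomial then says that, for each block of its partition, some object satisfies all the predicates in the block.

Call the first predicate of a block its *leader*. At the cost of a factor at most $4^k$, fix the set of leaders and the size of each leader's block. Let $X_j$ consist of the subsets of the prescribed size that contain the $j$th leader and no other leader. Then $|X_j|\le2^k$, and the remaining partitions form a large family $\mathcal F\subseteq X_1\times\dots\times X_\ell$.

Given an assignment of bits, create one object for each set $B$ whose bit is one. This object satisfies exactly the predicates in $B$. Add one object that satisfies none. A block $B\in X_j$ is then realized if and only if it is contained in a set $B'$ whose bit is one. Such a $B'$ contains the $j$th leader, so it lies in $X_j$ and has the same size as $B$. Thus $B'=B$. Deleting the literals of the unwanted blocks gives (∗).

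*Step 3: construction of parities.* Property (∗) provides only unnegated bits. We pair the coordinates so that one can stand for the negation of the other, as in the usual reduction from DNF to monotone DNF [11]. The difficulty is to do this for many members of $\mathcal F$ at once.

Apply Lemma 2.3 with $w(b)=2b^2$. The resulting tree has
$$\prod_jb_j\ge(|\mathcal F|/2^k)^{1/2},$$
which is large. Let $T$ and $T'$ be independent uniformly random members of the tree. Given the earlier entries of $T$, its $j$th entry is uniform on $b_j$ values. Therefore, for every $J$,
$$\Pr[T_j=T'_j\text{ for all }j\in J]\le\prod_{j\in J}b_j^{-1}. \tag{3}$$

Sort the coordinates by decreasing $b_j$ and pair consecutive ones, leaving out the last if $\ell$ is odd. Let $q_i$ be the smaller branching number in pair $i$, and put $W=\prod_iq_i$. The sorting gives
$$W^2\ge\frac{\prod_jb_j}{\max_jb_j},$$
so $W$ is large. Write $q(j)=q_i$ when coordinate $j$ belongs to pair $i$, and note that $q(j)\le b_j$.

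For each paired coordinate $j$, give every element of $X_j$ an independent random label from $\{1,\dots,q(j)\}$. Fix one of the $W$ vectors $u$ with $1\le u_i\le q_i$. Let $Z_u$ be the fraction of members of the tree in which, for every $i$, both entries of pair $i$ have label $u_i$. Then $\mathbf EZ_u=W^{-2}$. With $j$ and $J$ ranging over paired coordinates, (3) gives
$$
\mathbf EZ_u^2
=W^{-4}\,\mathbf E_{T,T'}\!\!\prod_{j:\,T_j=T'_j}\!\!q(j)
\;\le\; W^{-4}\sum_J\prod_{j\in J}\frac{q(j)}{b_j}
\;\le\; 2^kW^{-4}.
$$
By the Cauchy–Schwarz inequality, $Z_u>0$ with probability at least $2^{-k}$. Fix labels for which at least $W/2^k$ vectors $u$ have $Z_u>0$.

Now take independent uniform bits $y_{i,c}$ for $c\le q_i$. In the first coordinate of pair $i$, give each element with label $c$ the bit $y_{i,c}$. In the second coordinate, give it the complementary bit.

If $Z_u>0$, choose a member $T$ of the tree that witnesses this. Its two entries in pair $i$ carry $y_{i,u_i}$ and its negation. By choosing one entry from each pair and using (∗), we can write
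$$\bigoplus_i y_{i,u_i}$$
as a disjunction of at most $2^k$ members of $M$. These parities are orthogonal for different $u$, and their number is large. Lemma 2.2 completes the proof. ∎

## 6. Repeated Predicates May Make Large Sets Learnable

By repeating a predicate, a monomial can assert that some quantity, such as the height of a stack of blocks, reaches a threshold. Different thresholds are ordered by implication, and a learner can exploit this order.

We therefore consider unions of axis-parallel boxes in $\{0,\dots,R\}^d$. These are learnable in polynomial time for fixed $d$ [5]. Cutting each side into dyadic intervals, as in a range tree [3], leads to a factor $(\log R)^{O(d)}$. We reduce this to $2^{O(d)}$ by cutting at medians and limiting the total number of halvings over all the coordinates.

**Theorem 6.1.** *Unions of $s$ boxes in $\{0,\dots,R\}^d$ can be learned from statistical queries, under every distribution and to error $1/h$, with time and inverse tolerance polynomial in $s$, $h$, $2^d$ and $\log R$.*

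**Proof.** Replace each coordinate $u_j$ by the pair $u_j,\,R-u_j$. This doubles the dimension and turns each box into an *orthant* $\{u:u\ge z\}$. So it suffices to learn unions of orthants. Let $\mu$ be the distribution. Choose $L=O(d+\log(hs))$ so that
$$3\cdot5^d(3/4)^L\le1/(2hs).$$

We build a tree of triples $(B,j,l)$. Here $B$ is a box, $j$ is the current coordinate, and $l$ counts halvings. The root is the whole space with $j=1$ and $l=0$. A node is a leaf if $j=d+1$ or $l=L$.

At any other node, perform a binary search on
$$G(\theta)=\mu(B\cap\{u_j\le\theta\})-\mu(B)/2,$$
using queries of tolerance $\tau=2^{-L}$. Since $G(-1)\le0\le G(R)$, the search finds $\theta$ with $G(\theta-1)\le\tau$ and $G(\theta)\ge-\tau$. Let $B_<$, $B_=$, $B_>$ be the parts of $B$ on which $u_j$ is below, equal to and above $\theta$. Both $B_<$ and $B_>$ have mass at most $\mu(B)/2+\tau$. The children of the node are
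$$(B_<,\,j,\,l+1),\quad (B_=,\,j+1,\,l),\quad (B_>,\,j+1,\,l+1),\quad (B_>,\,j,\,l+1).$$
The tree has at most $4^{d+L+1}$ nodes. By induction, the box at a node with $l$ halvings has mass at most $2^{-l}+2\tau$.

We show that every orthant $O=\{u\ge z\}$ is nearly covered by boxes of the tree that lie inside it. Descend from the root. At a node with $\theta\ge z_j$, visit the first three children. At a node with $\theta<z_j$, visit only the fourth. The visited children always cover $B\cap O$. Also, every point in a visited box satisfies the first $j-1$ inequalities of $O$. Hence a visited leaf with $j=d+1$ lies inside $O$. Call the other visited leaves *lost*.

Let $f(r,b)$ be the greatest possible number of lost leaves at or below a visited node with $r$ coordinates and $b$ halvings remaining. Then $f(0,b)=0$ and $f(r,0)\le1$, while for $r,b\ge1$,
$$f(r,b)\le f(r,b-1)+f(r-1,b)+f(r-1,b-1).$$
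Since $\frac23+\frac15+\frac2{15}=1$, induction gives $f(r,b)\le5^r(3/2)^b$. Each lost leaf has mass at most $3\cdot2^{-L}$. So the lost leaves have total mass at most $3\cdot5^d(3/4)^L\le1/(2hs)$.

For each nonempty box in the tree, list the smallest orthant containing it. If the box lies inside $O$, then so does this orthant. Thus the listed orthants that lie inside the target cover all of it except for mass $1/(2h)$. Apply the elimination algorithm to the list, with $2h$ in place of $h$. It keeps all of these orthants and makes false positive errors of total mass at most $1/(2h)$. ∎

**Example 6.2.** Take $d=d(t)\le t$ binary predicates. Let $M$ consist of the conjunctions of variable-disjoint paths
$$p_j(x_0,x_1)\,p_j(x_1,x_2)\cdots p_j(x_{r-1},x_r),$$
where each path uses one predicate and each predicate occurs at most $t$ times in all. This set is hereditary. The meaning of a monomial is determined by the length $z_j$ of its longest $p_j$-path, for each $j$. There are $(t+1)^d$ inequivalent members.

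For a scene, let $u_j$ be the length of its longest $p_j$-walk, capped at $t$. This can be computed in polynomial time, and the monomial holds exactly when $u\ge z$. By Theorem 6.1, $\mathrm{DNF}(M)$ is learnable in polynomial time when $d=O(\log t)$. For $d=\lceil\log t\rceil$ the set has $t^{\Theta(\log t)}$ inequivalent members.

The bound on $d$ is exact for statistical queries. The read-once members of $M$ form a hereditary set of size $2^d$. By Theorem 5.2, $\mathrm{DNF}(M)$ is not SQ learnable unless $d=O(\log t)$.

Valiant also allowed the list of monomials to be generated from the examples, for distributions that permit this. Example 6.2 shows that this second method can succeed for every distribution even when no short list can be fixed in advance. We do not know whether the two methods together account for every SQ learnable hereditary set.
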